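# A multiscale safe screening rule for Laplacian support vector machine with perturbed margins: a whole parameter square in matrix multiplication time

Claude

*Autonomous unpublished manuscript*

**Keywords:** Semi-supervised learning; Support vector machine; Safe screening; Parameter selection; Smoothed analysis

## Abstract

Safe screening shrinks the Laplacian support vector machine (LapSVM) at one pair of regularization parameters, but the work is repeated at every pair. We show that this repetition can be removed when the margin targets carry independent Laplace noise of scale $\sigma$. Let $\kappa$ bound $1/\sigma$, the logarithmic width of the parameter range, the regularized kernel diagonal and the inverse of the smallest eigenvalue of the dual Hessian. Let $\tilde O$ hide factors polynomial in $\kappa$ and $\ln n$. For $n$ samples, $l$ of them labeled, our rule uses $\tilde O(n^\omega)$ expected operations, the order of one matrix inversion. With high probability it divides the whole two-parameter range into cells, $\tilde O(l^2)$ in expectation, and on each cell it safely eliminates all but $O(\ln n\kappa)$ dual variables. If the validation thresholds are perturbed as well, $\tilde O(n^3)$ operations find parameters within two validation errors of the optimum over the continuum. The exponent in the number of cells is optimal, and for $\omega<3$ the result cannot hold with three parameters.

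## 1. Introduction

LapSVM (Belkin et al., 2006) learns from labeled and unlabeled samples by adding a graph penalty to the support vector machine (SVM). It has two regularization parameters, and choosing them usually costs far more than training once.

Safe screening (El Ghaoui et al., 2012; Ogawa et al., 2013; Wang et al., 2014) determines some variables of a problem before it is solved. Yang and Xu (2018) brought this idea to LapSVM, with a rule that lets both parameters change between consecutive problems. Their method still inverts a matrix at each grid point, and no bound is given on the number of surviving samples. It is therefore natural to ask how much screening can save over the entire parameter selection.

Path following is the other exact approach. Hastie et al. (2004) traced the one-parameter SVM path at about the cost of one fit in experiments. Wang et al. (2006) treated manifold regularization, and Gu et al. (2017) computed a two-parameter surface for cost-sensitive SVM. However, even one-parameter paths can have exponentially many pieces (Gärtner et al., 2012). For the Lasso, Li and Singer (2018) proved a polynomial bound under random perturbation, in the sense of Spielman and Teng (2004). Approximate methods (Blechschmidt et al., 2015; Shibagaki et al., 2015; Ndiaye et al., 2019) instead train on a grid that grows as the tolerance decreases.

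With two parameters, the solution can have order $l^2$ different active sets even after perturbation. Visiting them with a quadratic-time update each costs order $l^4$. We obtain the following results under Assumption 1, which requires randomly perturbed margin targets and a dual Hessian with bounded diagonal and eigenvalues bounded below. Factors polynomial in its parameter $\kappa$ and in $\ln n$ are suppressed.

(i) A whole square of parameter pairs is screened down to logarithmically many variables per cell in expected time $\tilde O(n^\omega)$, with high probability (Theorem 11). The dimension of the data is arbitrary, and the largest eigenvalue of the Hessian may be of order $l$.

(ii) Solutions and validation predictions on any $T$-point grid cost $\tilde O(n^3+Tn)$, to inverse polynomial accuracy. With perturbed validation thresholds, the validation error over the continuum is minimized to within two samples in time $\tilde O(n^3)$ (Theorem 12).

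(iii) Nearly $l^2$ cells can be necessary. With three parameters, nearly $l^3$ can be necessary (Proposition 13).

To our knowledge, no earlier method bounds the cost of a two-parameter SVM solution surface by that of one inversion. The proof rests on a second-order screening rule, on the elimination of margin support vectors, and on the fact that these vectors restrain the motion of all other samples near the margin.

Section 2 describes the model. Section 3 constructs the rule, Section 4 bounds its cost, and Section 5 concludes.

## 2. Related works

Let $x_1,\dots,x_n$ be the samples, of which the first $l$ have labels $y_i=\pm1$. Let $K$ denote both the kernel and its matrix, and let $L\succeq0$ be the graph Laplacian. As in Yang and Xu (2018), any bias is absorbed into the kernel. LapSVM solves

$$\min_f\ \gamma_1\|f\|_K^2+\gamma_2\mathbf f^TL\mathbf f+\sum_{i=1}^l\ell\big(\theta_i-y_if(x_i)\big),\qquad \ell(x)=\max_{0\le b\le1}\big(bx-\tfrac\mu2b^2\big),$$

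where $\mathbf f=(f(x_j))_{j\le n}$. The standard model has margin targets $\theta_i=1$ and the hinge loss, $\mu=0$. A value $\mu>0$ gives the Huberized hinge loss (Chapelle, 2007). With $Y=\mathrm{diag}(y_i)$ and $J=[I\ 0]$, the dual problem is

$$\min_{\beta\in[0,1]^l}\ \tfrac12\beta^TQ\beta-\theta^T\beta,\qquad Q=YJK(2\gamma_1I+2\gamma_2LK)^{-1}J^TY+\mu I. \tag{1}$$

The classifier is $f=\sum_j\alpha_jK(x_j,\cdot)$ with $\alpha=(2\gamma_1I+2\gamma_2LK)^{-1}J^TY\beta$. We write $t=(\ln\gamma_1,\ln\gamma_2)$ and let $t$ range over a square $\Omega$.

**Assumption 1.** A number $\kappa\ge2$ is given such that:

1. $\theta_i=1+\sigma\xi_i$, where $1/\kappa\le\sigma\le1$ and the $\xi_i$ are independent with density $\frac12e^{-|x|}$;
2. the side of $\Omega$ is at most $\kappa$;
3. throughout $\Omega$, $Q\succeq I/\kappa$, and $K(x,x)/(2\gamma_1)+\mu\le\kappa$ for every training or validation sample $x$.

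In particular $Q_{ii}\le\kappa$. The eigenvalue condition holds for every kernel and graph if $\mu\ge1/\kappa$. For the hinge loss it holds if $\gamma_1/\lambda_{\min}(K)+\gamma_2\|L\|\le\kappa/2$, which can be arranged by adding a multiple of the identity to $K$. The samples, labels and graph are fixed before the noise is drawn. Safety always refers to problem (1) with the perturbed $\theta$.

We count exact arithmetic operations and take the kernel and graph matrices as given. The number $\omega\in(2,3]$ is any exponent such that $n\times n$ matrices can be multiplied, and hence inverted (Bunch and Hopcroft, 1974), in $O(n^\omega)$ operations.

Assume $n\ge3$, fix a constant $A\ge1$, and put $\nu=(n\kappa)^{-A}$. We write $a\lesssim b$, or $a=\tilde O(b)$, if $a\le(\kappa\ln n)^{O(1)}b$. The word "poly" means $(n\kappa)^{O(1)}$. Constants may depend on $A$.

Several ingredients have earlier sources. The variable $z$ below is that of Robinson's (1992) normal map. Conditioning on all perturbations but one is standard in smoothed analysis (Beier and Vöcking, 2006). Recursion on shrinking reduced problems follows Eppstein (1994) and Harvey (2009). Lemma 8 resembles Nyström bounds (Alaoui and Mahoney, 2015), but its landmarks are selected by the optimizer and are not independent. Its proof uses disjoint translates of optimality cones, as Friedlander (2026) does for 0/1 polytopes. It also uses a sparse net in the manner of Rudelson and Vershynin (2008), built by the perceptron argument (Novikoff, 1962).

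## 3. A multiscale safe screening rule for LapSVM

### 3.1. Motivations

Let $\pi$ clip each coordinate to $[0,1]$. For the solution $\beta$ of (1), put $z=\beta+\theta-Q\beta$. The Karush–Kuhn–Tucker (KKT) conditions say that $\beta=\pi(z)$. The *status* of sample $i$ is its membership in

$$\mathcal R=\{i:z_i<0\},\qquad \mathcal E=\{i:0\le z_i\le1\},\qquad \mathcal L=\{i:z_i>1\}.$$

The members of $\mathcal E$ are the margin support vectors. Let $d_i$ be the distance from $z_i$ to $\{0,1\}$.

The rule of Yang and Xu removes members of $\mathcal R$ and $\mathcal L$. Since $\mathcal E$ may contain a constant fraction of the samples, we must remove its members too.

**Lemma 1.** *Suppose that $\hat{\mathcal R}\subseteq\mathcal R$, $\hat{\mathcal E}\subseteq\mathcal E$ and $\hat{\mathcal L}\subseteq\mathcal L$, and let $U$ be the set of remaining indices. Put $\theta'=\theta-Q_{\cdot\hat{\mathcal L}}\mathbf 1$ and*

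$$H=Q_{UU}-Q_{U\hat{\mathcal E}}Q_{\hat{\mathcal E}\hat{\mathcal E}}^{-1}Q_{\hat{\mathcal E}U},\qquad \hat\theta=\theta'_U-Q_{U\hat{\mathcal E}}Q_{\hat{\mathcal E}\hat{\mathcal E}}^{-1}\theta'_{\hat{\mathcal E}}. \tag{2}$$

*Then $\beta_{\hat{\mathcal R}}=0$, $\beta_{\hat{\mathcal L}}=\mathbf 1$ and $\beta_{\hat{\mathcal E}}=Q_{\hat{\mathcal E}\hat{\mathcal E}}^{-1}(\theta'_{\hat{\mathcal E}}-Q_{\hat{\mathcal E}U}\beta_U)$. The vector $\beta_U$ solves (1) with data $(H,\hat\theta)$, and $z_U=\beta_U+\hat\theta-H\beta_U$. Moreover $H\succeq I/\kappa$ and $H_{ii}\le\kappa$.*

**Proof.** On $\hat{\mathcal E}$ we have $Q\beta=\theta$. Solve these equations for $\beta_{\hat{\mathcal E}}$ and substitute into $z_U$. Then $\beta_U=\pi(z_U)$ is the KKT condition of the reduced problem. The two bounds pass from $Q$ to its Schur complements. ∎

A further reduction can be computed from $(H,\hat\theta)$ alone, because the substitutions compose. With $k$ variables left, it costs $O(k^\omega)$. Our plan is to maintain about $l^2/k^2$ cells with $k$ variables each, while $k$ is repeatedly halved. Each stage will cost about $l^2k^{\omega-2}\le l^\omega$.

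One reduction must serve a whole cell, so we need its dependence on $t$. Let $\phi$ be the feature map, and let $M\succeq0$ be the operator with $\langle f,Mf\rangle=\mathbf f^TL\mathbf f$. Put $\Gamma(t)=(2e^{t_1}I+2e^{t_2}M)^{-1}$ and $\Psi\beta=\sum_i\beta_iy_i\phi(x_i)$. Then

$$Q=\Psi^*\Gamma\Psi+\mu I,\qquad f=\Gamma\Psi\beta.$$

Move each coordinate of a real $t$ by a complex number of modulus at most $1/4$. Since $e^{1/4}-1<1/3$, every eigenvalue of $\Gamma$ is multiplied by a factor within $1/2$ of $1$.

Divide $\Omega$ into at most $(33\kappa)^2$ square *tiles* of side at most $1/32$. We treat each tile separately and rescale it to $[0,1]^2$. Write $|\cdot|$ for the maximum norm on parameters, and put $\|N\|_t=\|Q(t)^{-1/2}NQ(t)^{-1/2}\|$. For real $t$ in the tile,

$$\|Q(t')-Q(t)\|_t\le\tfrac12\qquad\text{for all complex }t'\text{ with }|t'-t|\le8. \tag{3}$$

Cauchy's estimates then give, for real $t,t'$ in the tile,

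$$\|Q(t')-Q(t)\|_t\le|t'-t|,\qquad \|Q(t')-Q(t)-DQ(t)(t'-t)\|_t\le|t'-t|^2. \tag{4}$$

The same bounds hold for $\Gamma$.

On the polydisc (3) about the center of the tile, the Hermitian part of $Q$ is at least $I/(2\kappa)$. Hence every principal submatrix has an inverse of norm at most $2\kappa$. All coefficients in Lemma 1 are therefore holomorphic there, and they are bounded by poly whenever $\|\theta\|_1$ is.

We store their Taylor polynomials about the center. A degree $O(\ln n\kappa)$ gives any prescribed error $1/\mathrm{poly}$ on the tile. Formula (2) is evaluated in the ring of truncated power series, at an extra cost factor $\tilde O(1)$. Thus the stored coefficients are exact, and errors do not accumulate from one reduction to the next. The initial expansion of $Q$ costs $\tilde O(n^\omega)$.

### 3.2. Feasible set construction

Write $\|v\|_Q^2=v^TQv$. We begin with a residual form of the usual variational inequality.

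**Lemma 2.** *For any $z'\in\mathbb R^l$, let $e=Q\pi(z')+z'-\pi(z')-\theta$. Then*

$$\|\pi(z')-\beta\|_Q\le\|e\|_{Q^{-1}},\qquad \|z'-z\|_\infty\le3\sqrt\kappa\,\|e\|_{Q^{-1}}.$$

**Proof.** Put $\Delta=\pi(z')-\pi(z)$ and $\Delta'=z'-z-\Delta$, so that $e=Q\Delta+\Delta'$. Clipping is nondecreasing and 1-Lipschitz, so $\langle\Delta,\Delta'\rangle\ge0$. This gives $\|\Delta\|_Q^2\le\langle e,\Delta\rangle$ and the first bound. For the second, use $|\Delta_i|\le\sqrt\kappa\|\Delta\|_Q$ and $|\Delta_i'|\le\sqrt\kappa\|e-Q\Delta\|_{Q^{-1}}$. ∎

Let $W$ be any bound on $\|\beta(t)\|^2_{Q(t)}$ over the tile. Since $\beta^T(z-\beta)\ge0$, the value $\|\theta\|_1$ is such a bound. So is $\kappa l^2$, for every $\theta$. Apply Lemma 2 at $t$ to $z'=z(t')$, whose residual is $(Q(t)-Q(t'))\beta(t')$. By (3) and (4),

$$\|\beta(t)-\beta(t')\|_{Q(t)}\le\sqrt{2W}\,|t-t'|,\qquad \|z(t)-z(t')\|_\infty\le5\sqrt{\kappa W}\,|t-t'|. \tag{5}$$

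This is a first-order enclosure of the kind used in sequential screening. The next one is sharper, because its leading error involves only the samples whose status differs between the corners of a square.

For a closed square $B$ of side $h$, let $z_i^+$ and $z_i^-$ be the largest and smallest values of $z_i$ at its four corners. Define

$$X(B)=\sum_{i=1}^l\sum_{b\in\{0,1\}}\min\{(z_i^+-b)_+,\ (b-z_i^-)_+,\ 1\},\qquad \varepsilon(B)=9\kappa\big(h^2\sqrt W+X(B)\big).$$

**Theorem 3.** *For every $t\in B$ and every $i$,*

$$z_i^--\varepsilon(B)\le z_i(t)\le z_i^++\varepsilon(B).$$

**Proof.** Write $t=\sum_a\lambda_at^a$ as a convex combination of the corners, and use a superscript $a$ for values at $t^a$. Put $\hat z=\sum\lambda_az^a$, $\Delta=\pi(\hat z)-\sum\lambda_a\beta^a$ and $Q=Q(t)$. Averaging the identities $\theta=Q^a\beta^a+z^a-\beta^a$ shows that the residual of $\hat z$ is

$$e=\sum_a\lambda_a(Q-Q^a)\beta(t)+\sum_a\lambda_a(Q-Q^a)\big(\beta^a-\beta(t)\big)+(Q-I)\Delta.$$

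In the first sum the linear terms cancel, so its $Q^{-1}$-norm is at most $h^2\sqrt W$ by (4). The second sum has norm at most $h^2\sqrt{2W}$ by (4) and (5). The last term has norm at most $2\sqrt\kappa\|\Delta\|_1$.

Now $\pi(x)=x_+-(x-1)_+$, and

$$\sum_a\lambda_a(z_i^a-b)_+-(\hat z_i-b)_+=\min\Big\{\sum_a\lambda_a(z_i^a-b)_+,\ \sum_a\lambda_a(b-z_i^a)_+\Big\}.$$

Together with $|\Delta_i|\le1$, this gives $\|\Delta\|_1\le X(B)$. Lemma 2 yields $\|z(t)-\hat z\|_\infty\le\varepsilon(B)$. ∎

A sample with constant status contributes nothing to $X(B)$. Hence the enclosure can be computed from a reduced problem.

### 3.3. The multiscale rule

The corner values are found by dual coordinate descent (Hsieh et al., 2008), run at many parameter points together. The convergence argument is the standard one (Richtárik and Takáč, 2014).

**Lemma 4.** *Given a stored reduced problem with at most $k$ variables and $q$ points at which it is valid, $z_U$ can be computed at all of them, with certified error $1/\mathrm{poly}$, in $\tilde O(k^\omega+qk^{\omega-1})$ expected operations.*

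**Proof.** We may assume $|U|=k$ and treat at most $k$ points at a time. Let $\tilde H,\tilde\theta$ be the values of the stored polynomials. Then $\tilde H\succeq I/(2\kappa)$ and $\tilde H_{ii}\le2\kappa$. Let $\mathcal D$ be the corresponding objective and $\beta^*$ its minimizer.

From a feasible $\beta$, minimize exactly over a uniformly random coordinate $i$. This does at least as well as moving it by $a(\beta_i^*-\beta_i)$, where $a=1/(4\kappa^2)$. So the expected change of $\mathcal D$ is at most

$$\frac ak\Big(\langle\nabla\mathcal D(\beta),\beta^*-\beta\rangle+\frac{\|\beta^*-\beta\|_2^2}{4\kappa}\Big)\le-\frac ak\big(\mathcal D(\beta)-\mathcal D(\beta^*)\big).$$

Thus $\tilde O(1)$ sweeps of $k$ steps suffice, in expectation, to bring all points within $1/\mathrm{poly}$ of their minimizers.

After each sweep form $z'=\beta+\tilde\theta-\tilde H\beta$. Up to truncation error, its residual is $(\tilde H-I)(\pi(z')-\beta)$, which is at most $\mathrm{poly}\cdot\|\beta-\beta^*\|_2$. Lemma 2, applied to the reduced problem, therefore supplies a certified stopping test.

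Use the same random indices at all points, and draw a whole sweep in advance. The initial gradients require one matrix product per Taylor coefficient. Perform the first half of the sweep recursively, add its effect to the gradient entries needed in the second half, and then perform the second half recursively. For a segment of $j$ steps, the middle operation multiplies a $j/2\times j/2$ matrix by a $j/2\times k$ matrix for each Taylor coefficient. It costs $\tilde O(kj^{\omega-1})$. The whole sweep therefore costs $\tilde O(k^\omega)$. ∎

We now fix the constants. Put $W=l(1+\ln(2l/\nu))$. Let $h_0$ be the largest power of two with

$$9\kappa(\sqrt W+10\kappa l^2)h_0\le1/(128\kappa^4l).$$

Let $s$ be the least integer with $2^{-s}\le\nu h_0^2/(2200\kappa^2l)$. Then $W\lesssim l$, $1/h_0\le\mathrm{poly}$ and $s=O(\ln n\kappa)$. For $8s\le k\le l$, set

$$r_k=\frac{k}{64\kappa^2sl},\qquad \delta_k=\frac{r_k}{4\kappa^2}\ge\frac1{32\kappa^4l}.$$

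**Algorithm 1** (one tile).

Report failure if $\max_i|\theta_i|>1+\ln(2l/\nu)$. Otherwise start with the tile as the only cell, with all $l$ samples undecided. For $k=l,l/2,l/4,\dots$, as long as $k\ge8s$, put $\delta=\delta_k$ and process each cell $C$, with undecided set $U$, as follows.

1. *Test.* Start from $B=C$ and handle all squares of the same size together. Compute $z_U$ at the corners of $B$ with error at most $\delta/(80\kappa l)$. Let $\tilde z_i^\pm$ and $\tilde\varepsilon(B)$ be the resulting estimates, and put
$$U(B)=\{i\in U:[\tilde z_i^--\delta,\ \tilde z_i^++\delta]\text{ contains }0\text{ or }1\}.$$
Accept $B$ if $\tilde\varepsilon(B)\le\delta/2$ and $|U(B)|\le k/2$. Otherwise split it into four squares, or report failure if its side is $h_0$.
2. *Merge.* The accepted squares are the leaves of a tree rooted at $C$. For each node $S$, let $U(S)$ be the union of $U(B)$ over its leaves. The new cells are the maximal nodes with $|U(S)|\le k/2$.
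3. *Eliminate.* For each new cell $S$, record the statuses of $U\setminus U(S)$ and apply (2) to the data of $C$.

Merging is essential. There will be about $k$ times more tested squares than cells, and we can afford an elimination only once per cell.

For the analysis, define

$$N_k(B)=\{i:d_i(t)\le2\delta_k\text{ for some }t\in B\}.$$

Call $B$ *crowded* if $|N_k(B)|>k/2$. Call it *bad* if it is crowded or $\varepsilon(B)>\delta_k/4$. These properties depend only on $k$ and $\theta$.

**Lemma 5 (safety).** *Every recorded status is correct throughout its cell. Every rejected square is bad. Within $C$, every proper ancestor of a new cell is crowded.*

**Proof.** Suppose the statuses of $C$ are correct. The initial check ensures $\|\theta\|_1\le W$. Each term of $X(B)$ is 1-Lipschitz in the corner values. Therefore $|\tilde\varepsilon(B)-\varepsilon(B)|$ and the corner error add up to at most $\delta/4$.

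By Theorem 3, on an accepted square each $z_i(t)$ with $i\in U$ lies in the interval used to define $U(B)$. A sample outside $U(S)$ thus has constant status on each closed leaf of $S$, and hence on $S$.

By continuity, $z_i$ takes every value of $[z_i^-,z_i^+]$ on $B$. So $U(B)\subseteq N_k(B)$, and also $U(S)\subseteq N_k(S)$. The last two claims follow. ∎

## 4. Complexity analysis

It remains to count bad and crowded squares. Let $p$ and $F$ be the density and distribution function of $\theta_i$. We use the following properties:

$$p\le\kappa/2,\qquad p\le\kappa\min\{F,1-F\},\qquad \ln p\text{ is }\kappa\text{-Lipschitz}. \tag{6}$$

### 4.1. Pinned problems

Fix $t$ and a set $G$ of labeled samples. For $b\in[0,1]^G$, let $\beta^b$ solve (1) under the extra constraint $\beta_G=b$. Put $g(b)=(Q\beta^b)_G$. This vector does not depend on $\theta_G$.

**Lemma 6.** *We have*

$$\langle g(b)-g(b'),b-b'\rangle\ge\|b-b'\|_2^2/\kappa,\qquad \|g(b)-g(b')\|_\infty\le\kappa\|b-b'\|_1.$$

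*Moreover, $z_G=\zeta$ if and only if $\theta_G=g(\pi(\zeta))+\zeta-\pi(\zeta)$.*

**Proof.** Let $\Delta=\beta^b-\beta^{b'}$, and let $\Delta_G$ be its part supported on $G$. Adding the variational inequalities of the two pinned problems gives $\|\Delta\|_Q^2\le\langle Q\Delta,\Delta_G\rangle$. This proves the first bound. It also gives $\|\Delta\|_Q\le\|\Delta_G\|_Q\le\sqrt\kappa\|b-b'\|_1$, which proves the second. The last claim is the KKT condition of (1), split between $G$ and its complement. ∎

For $G=\{i\}$ and $b\in\{0,1\}$, write $c_{i,b}(t)=g(b)$. By Lemma 6, $\theta_i$ is an increasing function of $z_i$ with slopes in $[1/\kappa,\kappa]$. Consequently $z_i-b$ and $\theta_i-c_{i,b}$ have the same sign, and

$$\kappa^{-1}|\theta_i-c_{i,b}|\le|z_i-b|\le\kappa|\theta_i-c_{i,b}|. \tag{7}$$

By (5) with $\kappa l^2$ in place of $W$, the function $z_i$ is $5\kappa l$-Lipschitz in $t$ for every $\theta$. Taking $\theta_i=c_{i,b}(t)$ in (7) shows that $c_{i,b}$ is $5\kappa^2l$-Lipschitz.

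**Lemma 7.** *At a fixed $t$, the probability that more than $k/4$ samples have $d_i\le r_k$ is at most $2^{-s}$.*

**Proof.** Write $r=r_k$. Let $|G|=s$ and $b\in\{0,1\}^G$. If $\|z_G-b\|_\infty\le r$, Lemma 6 gives $\|\theta_G-g(b)\|_\infty\le2\kappa sr$. By (6) this has probability at most $(2\kappa^2sr)^s$. Hence the expected number of $s$-sets with all $d_i\le r$ is at most $(4\kappa^2srl)^s/s!$.

If more than $k/4$ samples qualify, there are at least $(k/8)^s/s!$ such sets, since $k\ge8s$. Markov's inequality completes the proof. ∎

### 4.2. Margin support vectors restrain the other samples

By (5), a single margin may move at speed about $\sqrt l$. We show that, among samples close to a change of status, the mean square speed is only $\tilde O(1)$.

Fix $t$ and put $m=Q\beta$. Define the weights

$$w_i=\frac{p(m_i)}{F(m_i)}\ \ (i\in\mathcal R),\qquad w_i=\frac{p(m_i)}{1-F(m_i)}\ \ (i\in\mathcal L),\qquad w_i=0\ \ (i\in\mathcal E).$$

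They satisfy $w_i\le\kappa$.

**Lemma 8.** *Let $Z=\max\{\sum_iw_iv_i^2:\ v_{\mathcal E}=0,\ \|v\|_{Q^{-1}}\le1\}$. Then $\mathbb EZ^2\lesssim1$.*

**Proof.** We first show that every fixed set $G$ satisfies

$$\mathbb E\Big[\mathbf 1\{G\cap\mathcal E=\emptyset\}\exp\Big(\frac1{8\kappa}\sum_{i\in G}w_i\Big)\Big]\le1. \tag{8}$$

Condition on $\theta$ outside $G$. The event $G\cap\mathcal E=\emptyset$ is the union, over $b\in\{0,1\}^G$, of the orthants

$$O_b=\{\theta_G:\ \theta_i<g_i(b)\text{ if }b_i=0,\ \ \theta_i>g_i(b)\text{ if }b_i=1\}.$$

On $O_b$ we have $m_G=g(b)$, so the weights on $G$ are constant there.

Enlarge $O_b$ to $O_b'$ by relaxing every inequality by $1/(2\kappa)$. The enlarged orthants are still disjoint. Indeed, a common point of $O'_b$ and $O'_{b'}$ would give $(g_i(b)-g_i(b'))(b_i-b_i')<1/\kappa$ whenever $b_i\ne b_i'$. Summing contradicts Lemma 6.

By (6), each relaxation multiplies the probability by at least $1+w_i/(4\kappa)\ge\exp(w_i/(8\kappa))$. Since $\sum_b\Pr(O_b')\le1$, inequality (8) follows.

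Next we cover all vectors $v$ by few sets $G$. Let $q_i$ be the columns of $Q^{1/2}$, so that $\|q_i\|^2\le\kappa$. Every $v$ with $\|v\|_{Q^{-1}}\le1$ has the form $v_i=\langle q_i,x\rangle$ with $\|x\|\le1$. Put $a_j=\sqrt\kappa\,2^{-j}$ for $1\le j\le j_0=\lceil\log_2l\rceil+1$.

Fix $j$ and start from $x'=0$. While some $i$ has $|\langle q_i,x-x'\rangle|\ge a_j/2$, add $\pm a_jq_i/(2\kappa)$ to $x'$, with the sign of that inner product. Each step decreases $\|x-x'\|^2$ by at least $a_j^2/(4\kappa)=4^{-j-1}$. So there are at most $4^{j+1}$ steps.

At the end, the set $G=\{i:|\langle q_i,x'\rangle|>a_j/2\}$ contains every $i$ with $|v_i|\ge a_j$ and no $i$ with $v_i=0$. It belongs to a deterministic family of at most $(2l+1)^{4^{j+1}}$ sets.

Let $y\ge0$. By (8) and a union bound, with probability at least $1-j_0e^{-y}$, every set in the $j$-th family that avoids $\mathcal E$ satisfies

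$$\sum_{i\in G}w_i\le8\kappa\big(4^{j+1}\ln(2l+1)+y\big),$$

simultaneously for all $j\le j_0$. If $v_{\mathcal E}=0$, the indices with $a_j\le|v_i|\le2a_j$ then contribute at most $128\kappa^2\ln(2l+1)+32\kappa^24^{-j}y$ to $\sum w_iv_i^2$. All $|v_i|$ are at most $2a_1$, and those below $a_{j_0}$ contribute at most $\kappa^2$ in total. Thus

$$Z\le\kappa^2\big(128j_0\ln(2l+1)+11y+1\big).$$

Integrating this tail bound proves the lemma. ∎

For a square $B$, let $I_{i,b}$ be the range of $c_{i,b}$ on $B$. It is an interval that does not depend on $\theta_i$. Put $\psi_{i,b}=\int_{I_{i,b}}\sqrt p$.

**Lemma 9.** *For every fixed square $B$ of side $h$, $\ \mathbb E\sum_{i,b}\psi_{i,b}^2\lesssim lh^2$.*

**Proof.** Fix $t$, and let a dot denote differentiation in a fixed unit direction. By (7), almost surely no $z_i(t)$ equals $0$ or $1$. The statuses are then constant near $t$, and $\beta$ is smooth there.

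We have $\dot m_{\mathcal E}=0$, while $\dot\beta$ is supported on $\mathcal E$. Since $\dot m=\dot Q\beta+Q\dot\beta$, estimate (4) gives

$$\|\dot m\|_{Q^{-1}}^2=\dot m^TQ^{-1}\dot Q\beta\le\|\dot m\|_{Q^{-1}}\|\beta\|_Q.$$

Therefore $\sum_iw_i\dot m_i^2\le Z\|\theta\|_1$. By Lemma 8 and the Cauchy–Schwarz inequality, its expectation is $\tilde O(l)$.

Given the other targets, the event $i\in\mathcal R$ has probability $F(c_{i,0}(t))>0$. On this event $m_i=c_{i,0}$ near $t$. So $c_{i,0}$ is almost surely differentiable at $t$, and

$$\mathbb E\big[w_i\dot m_i^2\,\mathbf 1\{i\in\mathcal R\}\big]=\mathbb E\big[p(c_{i,0})\,\dot c_{i,0}^{\,2}\big].$$

The same holds for $\mathcal L$ and $c_{i,1}$.

Put $\Phi_{i,b}(t)=\int_{-\infty}^{c_{i,b}(t)}\sqrt p$. We have shown that $\mathbb E\sum_{i,b}\dot\Phi_{i,b}^2\lesssim l$ at each $t$. These functions are Lipschitz with a deterministic poly constant. Integration along a segment and the Cauchy–Schwarz inequality give

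$$\mathbb E\sum_{i,b}\big(\Phi_{i,b}(t)-\Phi_{i,b}(t')\big)^2\lesssim l\,|t-t'|^2. \tag{9}$$

The number $\psi_{i,b}$ is the oscillation of $\Phi_{i,b}$ on $B$. Consider the grids of spacing $h2^{-j}$ in $B$, for $0\le j\le j_1$. Choose $j_1=O(\ln n\kappa)$ so that $\Phi_{i,b}$ varies by at most $h$ on each square of the finest grid.

Link every point of level $j\ge1$ to a nearest point of level $j-1$, and link the corners to one fixed corner. Following links to that corner shows that

$$\psi_{i,b}^2\le4(j_1+2)\Big(h^2+\sum_{\text{links }(t,t')}\big(\Phi_{i,b}(t)-\Phi_{i,b}(t')\big)^2\Big).$$

Level $j$ has $O(4^j)$ links, each of length at most $h2^{-j}$. By (9), each level contributes $\tilde O(lh^2)$ after summing over $i,b$ and taking expectations. ∎

### 4.3. The total cost

**Lemma 10.** *For every fixed square $B$ of side $h$,*

$$\mathbb EX(B)\lesssim lh^2,\qquad \Pr(B\text{ is crowded})\le2^{-s}+\tilde O(l^2h^2/k^2).$$

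**Proof.** Let $I$ be a fixed interval of length at least $a$, where $0<a\le1/\kappa$, and put $\psi=\int_I\sqrt p$. A point $x$ within $a$ of $I$ is within $2a$ of every point of some subinterval of length $a$. By (6), $\sqrt{p(x)}\le e\psi/a$. Hence

$$\Pr\big(\mathrm{dist}(\theta_i,I)\le a\big)\le\frac{e\psi}a(\psi+2e\psi)\le\frac{18\psi^2}a. \tag{10}$$

We apply this to $I=I_{i,b}$, conditionally on the other targets.

By (7), the $(i,b)$ term of $X(B)$ vanishes unless $\theta_i\in I_{i,b}$. It is at most $\kappa a$, where $a=\min\{|I_{i,b}|,1/\kappa\}$. Its conditional expectation is thus at most $18\kappa\psi_{i,b}^2$, and Lemma 9 gives the first claim.

Let $t^0$ be the center of $B$. Suppose that $i\in N_k(B)$ but $d_i(t^0)>r_k$, and put $a=r_k/(2\kappa)=2\kappa\delta_k$. By (7), for some $b$ and some $t\in B$,

$$|\theta_i-c_{i,b}(t)|\le a,\qquad |\theta_i-c_{i,b}(t^0)|>2a.$$

So $I_{i,b}$ has length at least $a$ and lies within $a$ of $\theta_i$. By (10) and Lemma 9, the expected number of such samples is $\tilde O(lh^2/r_k)=\tilde O(l^2h^2/k)$.

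There are more than $k/4$ of them with probability $\tilde O(l^2h^2/k^2)$. Lemma 7 bounds the number of samples with $d_i(t^0)\le r_k$. ∎

**Theorem 11 (main theorem).** *Under Assumption 1, Algorithm 1, applied to all tiles, uses $\tilde O(n^\omega)$ expected operations and reports failure with probability at most $\nu$. Otherwise it divides $\Omega$ into square cells, whose expected number is $\tilde O(l^2)$. On each cell, all but $O(\ln n\kappa)$ labeled samples have a recorded status that is correct at every point of the cell.*

*Afterwards, for any $t\in\Omega$, the cell can be located and the remaining coordinates of $z(t)$ and $\beta(t)$ computed with error at most $\nu$, in $\tilde O(1)$ expected operations.*

**Proof.** Safety is Lemma 5, and the final cells have fewer than $8s$ undecided samples. The query bound follows from Lemma 4 and the logarithmic depth of the subdivision.

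*Failure.* The initial check fails with probability at most $\nu/2$. For a square of side $h_0$, the Lipschitz bound on $z$ gives $X(B)\le10\kappa l^2h_0$. Hence $\varepsilon(B)\le\delta_k/4$ by the choice of $h_0$. Also, every member of $N_k(B)$ has $d_i\le3\delta_k\le r_k$ at the center. By Lemma 7, the square is bad with probability at most $2^{-s}$. A union bound over these squares, the stages and the tiles gives at most $\nu/2$.

*Counting squares.* Fix a tile and a stage $k$. There are $O(\ln n\kappa)$ dyadic side lengths $h\ge h_0$, with $h^{-2}$ squares of each. By Lemma 10, the expected number of crowded squares is at most

$$\sum_hh^{-2}\big(2^{-s}+\tilde O(l^2h^2/k^2)\big)\lesssim l^2/k^2. \tag{11}$$

A bad square that is not crowded has $h^2\sqrt W>\delta_k/(72\kappa)$ or $X(B)>\delta_k/(72\kappa)$. There are $\tilde O(\sqrt W/\delta_k)$ squares of the first kind. By Lemma 10 and Markov's inequality, the expected number of the second kind is $\sum_hh^{-2}\,\tilde O(lh^2/\delta_k)$. The expected number of bad squares is therefore $\tilde O(l/\delta_k)=\tilde O(l^2/k)$.

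Let $n_k$ be the number of cells at the start of stage $k$. By Lemma 5, $n_{k/2}-n_k$ is at most three times the number of crowded squares. So (11) gives $\mathbb En_k\lesssim l^2/k^2$. The number of tested squares is at most $n_k$ plus four times the number of bad squares, which is $\tilde O(l^2/k)$ in expectation.

*Cost.* Testing calls Lemma 4 once per cell and side length. Merging costs $\tilde O(k)$ per tested square, and elimination costs $\tilde O(k^\omega)$ per new cell. The expected cost of the stage is thus

$$\tilde O\Big(\frac{l^2}{k^2}\,k^\omega+\frac{l^2}k\,k^{\omega-1}\Big)=\tilde O(l^2k^{\omega-2}).$$

Summing over stages and tiles gives $\tilde O(l^\omega)$. Expanding $Q$ adds $\tilde O(n^\omega)$. ∎

At a fixed $t$, the computed values also determine the exact status of the remaining samples, unless some $d_i\le2\nu$. By (6) and (7), this exception has probability at most $4\kappa^2l\nu$.

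### 4.4. Parameter selection

Let $(x_j',y_j')$ be at most $n$ validation samples. Draw thresholds $\vartheta_j=\sigma\xi_j'$, where the $\xi_j'$ are further independent Laplace variables. Define

$$\mathrm{Err}(t)=\#\{j:y_j'f_t(x_j')\le\vartheta_j\}.$$

**Theorem 12.** *Under Assumption 1, the following hold with failure probability $O(\nu)$.*

*(a) After $\tilde O(n^\omega+nl^2)$ expected operations, any value $\beta_i(t)$, $f_t(x_j)$ or $f_t(x_j')$ can be computed at any $t\in\Omega$, with error at most $\nu$, in $\tilde O(1)$ expected operations. In particular, all these values on any $T$-point grid cost $\tilde O(n^3+Tn)$.*

*(b) In $\tilde O(n^3)$ expected operations one can find $\hat t\in\Omega$ with*

$$\mathrm{Err}(\hat t)\le\min_{t\in\Omega}\mathrm{Err}(t)+2.$$

**Proof.** (a) Each of the $O(n)$ quantities is linear in $\beta$. The coefficients of $f_t(x)$ are $y_i\langle\phi(x),\Gamma(t)\phi(x_i)\rangle$. They are holomorphic and bounded by $2\kappa$ on the polydisc, and the formula for $\alpha$ gives all their expansions in $\tilde O(n^\omega)$ operations.

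By Lemma 1, on each cell the quantities are affine in $\beta_U$, with holomorphic coefficients bounded by poly. Store the Taylor polynomials of this affine map with the cell. The map of a new cell is obtained from that of its parent in $\tilde O(nk^2)$ operations. Since $\mathbb En_{k/2}\lesssim l^2/k^2$, each stage adds $\tilde O(nl^2)$.

A query computes $\beta_U$ to sufficient accuracy by Lemma 4 and evaluates one row of the map.

(b) Report failure unless $\|\theta\|_1\le W$. From $f=\Gamma\Psi\beta$, (4) and (5),

$$|f_t(x)-f_{t'}(x)|\le\sqrt\kappa\,\|\beta(t)-\beta(t')\|_{Q(t)}+\sqrt\kappa\,|t-t'|\,\|\beta(t')\|_{Q(t)}\le\Lambda|t-t'|,$$

where $\Lambda=3\sqrt{\kappa W}\lesssim\sqrt l$. Choose a power of two $h_1=1/\mathrm{poly}$ with $h_1(2\kappa\Lambda n)^3\le\nu/(33\kappa)^2$. Apply (a) with $A$ large enough that the error is at most $h_1/2$.

Subdivide each tile recursively. At the center of a square of side $h$, evaluate the validation samples that are still undecided. If the computed margin is more than $\Lambda h$ from $\vartheta_j$, the outcome of sample $j$ is constant on the square, and we record it. Split the square if at least three samples remain, or report failure if this happens at side $h_1$.

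The number remaining is at most the number $V$ of samples whose true margin at the center is within $2\Lambda h$ of $\vartheta_j$. Given $\theta$, these events are independent, each with probability at most $2\kappa\Lambda h$. With $x=2\kappa\Lambda nh$, we obtain

$$\Pr(V\ge3)\le x^3,\qquad \mathbb E\big[V\,\mathbf 1\{V\ge3\}\big]\le\min\{x,x^3\}.$$

The first bound makes failure at side $h_1$ have probability at most $\nu$. The second bounds the expected cost of all splits by

$$\tilde O(1)\sum_hh^{-2}\min\{x,x^3\}\lesssim\Lambda^2n^2\sum_h\min\{x^{-1},x\}\lesssim ln^2.$$

Return the center of a leaf with the fewest recorded errors. That number is at most $\min\mathrm{Err}$, and the leaf has at most two undecided samples. ∎

### 4.5. Two parameters are the limit

**Proposition 13.** *Fix $\sigma$. There are instances satisfying Assumption 1, with constant $\kappa$ and $n\le2l$, for which the following holds with probability tending to one. Any covering of $\Omega$ by sets on each of which at most $k$ samples change status has $\Omega(l^2/(k+1)^2)$ members.*

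*With a second graph penalty and a third parameter, the bound becomes $\Omega(l^3/(k+1)^3)$.*

**Proof.** Take $K=I$ and $\mu=0$. Leave half of the labeled samples isolated. Join each of the others to its own unlabeled sample by an edge of weight one. Then $Q$ is diagonal, with entries

$$q_1=\frac1{2\gamma_1},\qquad q_2=\frac14\Big(\frac1{\gamma_1}+\frac1{\gamma_1+2\gamma_2}\Big)$$

on the two groups. Sample $i$ is in $\mathcal L$ exactly when $\theta_i>Q_{ii}$.

For a suitable fixed square $\Omega$, the pair $(q_1,q_2)$ covers $[1,1.1]\times[0.7,0.8]$. With probability tending to one, each of the two intervals contains $\Omega(l)$ distinct targets from its group. These cut the rectangle into $\Omega(l^2)$ open parts with different statuses. A set on which at most $k$ samples change status meets at most $(k+1)^2$ parts.

For three parameters, use three groups and place the edges of the third group in the second graph. Its diagonal entry is $q_2$ with $\gamma_3$ in place of $\gamma_2$, and the same count applies. ∎

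Thus the number of cells in Theorem 11 has the best possible exponent. With three parameters and $\omega<3$, the cells could not even be listed in time $\tilde O(n^\omega)$.

## 5. Conclusion

Under Assumption 1, safe screening reduces LapSVM to logarithmically many variables at every point of a two-parameter square. The total expected cost is that of one matrix inversion, up to factors polynomial in $\kappa$ and $\ln n$. The unlabeled samples enter this computation only through the initial expansion of $Q$.

The result is asymptotic. The powers of $\kappa$ have not been optimized, no experiments are reported, and a gain should be expected only for fine searches. The cost bound does not cover unperturbed targets, and it becomes weak for the hinge loss with a nearly singular kernel matrix. Whether the dependence on the smallest eigenvalue can be made logarithmic remains open.

## References

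Alaoui, A., Mahoney, M.W., 2015. Fast randomized kernel ridge regression with statistical guarantees. In: Advances in Neural Information Processing Systems 28.

Beier, R., Vöcking, B., 2006. Typical properties of winners and losers in discrete optimization. SIAM J. Comput. 35, 855–881.

Belkin, M., Niyogi, P., Sindhwani, V., 2006. Manifold regularization: A geometric framework for learning from labeled and unlabeled examples. J. Mach. Learn. Res. 7, 2399–2434.

Blechschmidt, K., Giesen, J., Laue, S., 2015. Tracking approximate solutions of parameterized optimization problems over multi-dimensional (hyper-)parameter domains. In: Proc. ICML.

Bunch, J.R., Hopcroft, J.E., 1974. Triangular factorization and inversion by fast matrix multiplication. Math. Comp. 28, 231–236.

Chapelle, O., 2007. Training a support vector machine in the primal. Neural Comput. 19, 1155–1178.

El Ghaoui, L., Viallon, V., Rabbani, T., 2012. Safe feature elimination in sparse supervised learning. Pac. J. Optim. 8, 667–698.

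Eppstein, D., 1994. Offline algorithms for dynamic minimum spanning tree problems. J. Algorithms 17, 237–250.

Friedlander, M.P., 2026. Smoothed analysis of stability radii over 0/1 polytopes. arXiv:2611.01584.

Gärtner, B., Jaggi, M., Maria, C., 2012. An exponential lower bound on the complexity of regularization paths. J. Comput. Geom. 3, 168–195.

Gu, B., Sheng, V.S., Tay, K.Y., Romano, W., Li, S., 2017. Cross validation through two-dimensional solution surface for cost-sensitive SVM. IEEE Trans. Pattern Anal. Mach. Intell. 39, 1103–1121.

Harvey, N.J.A., 2009. Algebraic algorithms for matching and matroid problems. SIAM J. Comput. 39, 679–702.

Hastie, T., Rosset, S., Tibshirani, R., Zhu, J., 2004. The entire regularization path for the support vector machine. J. Mach. Learn. Res. 5, 1391–1415.

Hsieh, C., Chang, K., Lin, C., Keerthi, S., Sundararajan, S., 2008. A dual coordinate descent method for large-scale linear SVM. In: Proc. ICML, pp. 408–415.

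Li, Y., Singer, Y., 2018. The well tempered Lasso. arXiv:1806.03190.

Ndiaye, E., Le, T., Fercoq, O., Salmon, J., Takeuchi, I., 2019. Safe grid search with optimal complexity. In: Proc. ICML.

Novikoff, A.B.J., 1962. On convergence proofs on perceptrons. In: Proc. Symposium on the Mathematical Theory of Automata, pp. 615–622.

Ogawa, K., Suzuki, Y., Takeuchi, I., 2013. Safe screening of non-support vectors in pathwise SVM computation. In: Proc. ICML, pp. 1382–1390.

Richtárik, P., Takáč, M., 2014. Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function. Math. Program. 144, 1–38.

Robinson, S.M., 1992. Normal maps induced by linear transformations. Math. Oper. Res. 17, 691–714.

Rudelson, M., Vershynin, R., 2008. On sparse reconstruction from Fourier and Gaussian measurements. Comm. Pure Appl. Math. 61, 1025–1045.

Shibagaki, A., Suzuki, Y., Karasuyama, M., Takeuchi, I., 2015. Regularization path of cross-validation error lower bounds. In: Advances in Neural Information Processing Systems 28.

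Spielman, D.A., Teng, S.-H., 2004. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. J. ACM 51, 385–463.

Wang, G., Chen, T., Yeung, D.-Y., Lochovsky, F.H., 2006. Solution path for semi-supervised classification with manifold regularization. In: Proc. ICDM.

Wang, J., Wonka, P., Ye, J., 2014. Scaling SVM and least absolute deviations via exact data reduction. In: Proc. ICML, pp. 523–531.

Yang, Z., Xu, Y., 2018. A safe screening rule for Laplacian support vector machine. Eng. Appl. Artif. Intell. 67, 309–316.
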